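# Conservation Laws Characterize Local Exponential Trim Turnpikes in Tracking Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth finite-dimensional control systems with a Lie group symmetry near a trim. The cost is a positive definite tracking cost in the reduced variables, and the final state is free. We prove that an exponential trim turnpike estimate holds for all nearby initial states and targets, with uniform constants and amplitude proportional to the data, if and only if the reduced system has independent local conservation laws (possibly none) along whose level set its linearization is stabilizable. In this setting, a turnpike without hyperbolicity therefore forces exact first integrals of the nonlinear dynamics. If the linearization is marginally stabilizable, a uniform error $o(1/T)$ from a horizon-independent trim on the middle third of the horizon already forces them, while an error $O(1/T)$ does not. For analytic systems, the characterization of exponential turnpikes persists when the trim may depend on the horizon. We apply the criterion to the Kepler problem and to the rigid body with and without rotors.

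## 1. Introduction

An optimal control problem has the turnpike property when its solutions over a long horizon $T$ stay close to one distinguished motion, apart from an initial and a final transient. The name comes from economics [1], and [18] is a recent survey. The basic nonlinear result is the local exponential turnpike theorem of Trélat and Zuazua [17]. Its mechanism is the hyperbolicity of an equilibrium of the Pontryagin system. Later versions, such as [8, 12, 14], replace controllability of the linearization by stabilizability.

For systems with symmetry, the distinguished motion is a *trim*, that is, a motion along a group orbit under a constant control [7, 2]. Flaßkamp, Maslovskaya, Ober-Blöbaum and Wembe [5] showed that symmetry rules out hyperbolicity of the full problem. They proved an exponential trim turnpike theorem when the reduced problem is hyperbolic. In their last example, a rigid body with rotors, zero eigenvalues survive the reduction. The computed state and control nevertheless have a turnpike, although two adjoint variables do not. They left open when a trim turnpike can occur without hyperbolicity.

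For linear dynamics, necessary conditions and non-hyperbolic turnpikes are studied in [6, 10, 13]. The closest work is that of Sun and Yuan [15] on linear–convex problems, where the turnpike may depend on the initial state. For nonlinear dynamics, the converse theorems of [3, 9] deduce dissipativity from the turnpike property under controllability or reachability assumptions. These results do not address a nonlinear system with a neutral mode that is uncontrollable to first order.

The goal of this work is a necessary and sufficient condition that covers this situation. We consider the reduced problems
$$
\min_u\int_0^T f^0(y,u,w)\,dt,\qquad \dot y=f(y,u),\quad y(0)=y_0,\quad y(T)\ \text{free},
$$
where $f^0$ is comparable to the squared distance from $(y,u)$ to a target $w$. The data $y_0$ and $w$ range over a neighborhood of a given trim. A *conservation law* is a function of $y$ that is constant along the trajectories of all controls. Our main result, Theorem 3.6, states that the following are equivalent.

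* The linearization is marginally stabilizable, and the mean distance of the solutions to a horizon-independent trim on $[T/3,2T/3]$ is $o(1/T)$, uniformly in the data.
* The exponential turnpike estimate holds, with uniform constants and amplitude proportional to the data.
* There are independent local conservation laws along whose level set the linearization is stabilizable.

That the last condition is sufficient is the classical theorem with parameters. The contribution is its necessity: an estimate on optimal trajectories yields an exact identity satisfied by all trajectories near the trim.

The proof has two parts. First, the turnpike property forces the trims to fill a manifold of the largest possible dimension. This provides a candidate for the conserved quantity. Second, if the candidate is not conserved, then one initial state can be steered to two different equilibria of a fixed feedback law. We use each of them as a target. The turnpike property then places the initial state on the projections of two strong stable manifolds of the Pontryagin system, and we show that these projections are disjoint.

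For analytic systems, Theorem 3.9 shows that horizon-dependent trims give no further exponential turnpikes. Corollary 3.10 shows that, when the equivalent conditions hold, all remaining zero eigenvalues come from a symmetry after all. This symmetry acts on the adjoint variable.

Section 2 fixes the setting and collects the linear theory. Section 3 proves the main results. Section 4 contains examples, among them a family of Kepler problems with the same trims and the same linearization, of which exactly two have the exponential turnpike property. Section 5 concludes.

## 2. Reduced systems and conservation laws

### 2.1. Definitions and notations

Let a Lie group $G$ act freely and properly on a manifold $M$, and consider a smooth equivariant control system on $M$. In a local trivialization $(y,g)$ of $M\to M/G$, it takes the form [11, 5]
$$
\dot y=f(y,u),\qquad \dot g=g\,\xi(y,u),\qquad y\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}
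$$
The group may be trivial. We write $\zeta=(y,u)$ and $E=\{\zeta: f(\zeta)=0\}$. A point $\bar\zeta\in E$ generates the trims $\bar g(t)=\bar g(0)\exp(t\xi(\bar\zeta))$, and we also call $\bar\zeta$ a trim. We fix one trim, place it at the origin, and set
$$
A=f_y(0),\qquad B=f_u(0),\qquad N_r=\{|y|\le r,\ |u|\le r\}.
$$
The data are smooth near $N_{r_0}$ for some $r_0>0$. The letter $C$ denotes constants that are independent of the horizon and may change from line to line.

**Definition 2.1.** A *tracking cost* is a smooth function $f^0(\zeta,w)$ such that, for some $c_0>0$,
$$
c_0|\zeta-w|^2\le f^0(\zeta,w)\le c_0^{-1}|\zeta-w|^2,\qquad \zeta,w\in N_{r_0}. \tag{2}
$$

For $0<r\le r_0$ and a target $w=(w_y,w_u)$, we consider
$$
\min_u\int_0^T f^0(\zeta(t),w)\,dt,\qquad \dot y=f(y,u),\quad y(0)=y_0,\quad \zeta(t)\in N_r, \tag{ROCP}
$$
over measurable controls. The constraint only serves to localize the problem.

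The model cost is $\frac12|\zeta-w|^2$. More generally, if $\ell$ has a nondegenerate minimum at $0$, then $\ell(\zeta)-\ell(w)-d\ell(w)(\zeta-w)$ is a tracking cost for small $r_0$. Varying $w$ then amounts to perturbing $\ell$ by small linear functions.

### 2.2. Turnpike properties

**Definition 2.2.** Suppose there are $r,\varepsilon,T_0>0$ and, for all data with $|y_0|+|w|\le\varepsilon$, a trim $\bar\zeta=\bar\zeta(y_0,w)\in E$ and optimal solutions $\zeta_T$ of (ROCP) for $T\ge T_0$.

The problem has the *weak trim turnpike property* if these can be chosen so that
$$
\Delta(T):=\sup_{|y_0|+|w|\le\varepsilon}\ \int_{T/3}^{2T/3}|\zeta_T(t)-\bar\zeta|\,dt\longrightarrow0\qquad (T\to\infty). \tag{3}
$$
It has the *local exponential trim turnpike property* if they can be chosen so that $|\bar\zeta|\le C(|y_0|+|w|)$ and
$$
|\zeta_T(t)-\bar\zeta|\le C(|y_0|+|w|)\big(e^{-\mu t}+e^{-\mu(T-t)}\big)\quad\text{for a.e. }t\in[0,T], \tag{4}
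$$
with $C,\mu>0$ independent of $y_0$, $w$ and $T$.

Estimate (4) is what hyperbolicity provides. Unlike [5], we ask nothing of the adjoint variable and let the trim depend on $y_0$. The group variable is treated in Corollary 3.10.

### 2.3. Conservation laws and the linearization

A *conservation law* is a smooth map $J$, defined near $y=0$, such that $dJ(y)f(y,u)=0$ for all $(y,u)$ near $0$. Differentiation shows that $\ker dJ(0)$ contains the ranges of $A$ and $B$.

**Definition 2.3.** The system is *stabilizable modulo conservation laws* if it has a conservation law $J$ with values in some $\mathbb R^l$, $l\ge0$, such that $dJ(0)$ is onto and the restriction of $(A,B)$ to $\ker dJ(0)$ is stabilizable.

Let $\pi$ be the projection of $\mathbb R^n$ onto its quotient by the controllable subspace of $(A,B)$, and let $\hat A$ be the map induced by $A$. Thus $\pi A=\hat A\pi$ and $\pi B=0$. Let $k$ be the number of eigenvalues of $\hat A$ on the imaginary axis, counted with multiplicity. In Definition 2.3 one necessarily has $l=k$.

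We call $(A,B)$ *marginally stabilizable* if $e^{t\hat A}$ is bounded for $t\ge0$. In that case, choose $K$ such that $A+BK$ is Hurwitz on the controllable subspace, and put $v=u-Ky$. Split $y=(\eta,z)\in\mathbb R^{n-k}\times\mathbb R^k$ along the stable and center subspaces of $A+BK$. In a suitable basis,
$$
\dot\eta=F(\eta,z,v)=A_1\eta+B_1v+O(|\zeta|^2),\qquad \dot z=\Gamma(\eta,z,v)=Sz+O(|\zeta|^2), \tag{5}
$$
with $A_1$ Hurwitz and $S$ skew-symmetric. We measure distances in whichever coordinates are in use, which only changes constants.

The Pontryagin Hamiltonian is $H=\langle p,f\rangle-f^0$. For small $(y,p,w)$, the equation $H_v=0$ has a unique small solution $v$, which is smooth in $(y,p,w)$. Substituting it gives the *extremal system*. Its linearization $\mathcal M$ at $y=0$, $p=0$, $w=0$ is triangular:
$$
\dot z=Sz,\qquad \frac{d}{dt}(\eta,p_\eta)=\mathcal M_1(\eta,p_\eta)+L_1z,\qquad \dot p_z=Sp_z+L_2(\eta,p_\eta,z). \tag{6}
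$$
Here $L_1,L_2$ are linear maps. The matrix $\mathcal M_1$ is the Hamiltonian matrix of $\dot\eta=A_1\eta+B_1v$ with cost $\frac12Q_1(\eta,v)$, where $Q_1$ is the Hessian form of $f^0$ in $(\eta,v)$.

The next lemma is classical; compare [8, 18]. Put
$$
\|X\|_\mu=\sup_{t\ge0}e^{\mu t}|X(t)|,\qquad \|X\|_{\mu,T}=\sup_{0\le t\le T}\frac{|X(t)|}{e^{-\mu t}+e^{-\mu(T-t)}}.
$$

**Lemma 2.4.** *The matrix $\mathcal M_1$ is hyperbolic. For small $\mu>0$, the equation $\dot X=\mathcal M_1X+R$, with $X=(\eta,p_\eta)$, has the following properties.*

1. *A bounded solution on $[0,\infty)$ with $\eta(0)=0$ satisfies $\|X\|_\mu\le C\|R\|_\mu$.*
2. *For large $T$, there is a unique solution on $[0,T]$ with prescribed $\eta(0)$ and $p_\eta(T)$. It satisfies $\|X\|_{\mu,T}\le C(|\eta(0)|+|p_\eta(T)|+\|R\|_{\mu,T})$.*

*Proof.* For $R=0$ we have $\frac d{dt}\langle p_\eta,\eta\rangle=Q_1(\eta,v)$. Consider a solution that is periodic, or decays at $+\infty$ with $\eta(0)=0$, or decays at $-\infty$ with $p_\eta(0)=0$. Integration gives $(\eta,v)=0$. Then $\dot p_\eta=-A_1^\top p_\eta$, and $p_\eta=0$ in each case.

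Hence $\mathcal M_1$ is hyperbolic. Since it is Hamiltonian, its stable and unstable subspaces have equal dimensions. They are therefore graphs over $\eta$ and over $p_\eta$, respectively. Convolution with the Green function of $\mathcal M_1$ is bounded in both norms when $\mu$ is below the spectral gap. The boundary values are then adjusted by a stable solution in case 1, and by a stable and an unstable solution in case 2. ∎

By (6), $\mathcal M$ has exactly $2k$ eigenvalues on the imaginary axis. Thus $k$ measures the failure of hyperbolicity.

## 3. From trim turnpikes to conservation laws

In Sections 3.1 and 3.2, the pair $(A,B)$ is marginally stabilizable.

### 3.1. Static problem

We first study the constraint set $E$ of the static problem. The method is to test the turnpike property at a small scale $\sigma$ on a horizon $T=\tau/\sigma$, with $\tau$ small and fixed. On this horizon, (3) says that
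$$
\text{the mean of }|\zeta_T-\bar\zeta|\text{ over }[T/3,2T/3]\text{ is }o(\sigma)\quad\text{as }\sigma\to0. \tag{7}
$$

**Lemma 3.1.** *The weak trim turnpike property implies $S=0$.*

*Proof.* Suppose $S\ne0$, and let $P$ be the orthogonal projection onto its range. Take $w=0$ and $y_0=(0,z_0)$, with $Pz_0=z_0$ and $|z_0|=\sigma$.

The trajectory with $v=0$ satisfies $|y(t)|\le C\sigma+C\int_0^t|y|^2$. For small $\tau$, it is therefore bounded by $C\sigma$ on $[0,\tau/\sigma]$. Comparing costs gives
$$
\int_0^T|\zeta_T|^2\,dt\le C\sigma^2T=C\tau\sigma .
$$
By (5), the optimal trajectory satisfies $|z(t)-e^{tS}z_0|\le C\tau\sigma$. For small $\tau$, this gives $|Pz(t)|\ge\sigma/2$ on $[0,T]$.

Now (7) yields $|\bar\zeta|=O(\sigma)$ and $|P\bar z|\ge\sigma/2-o(\sigma)$. But $\Gamma(\bar\zeta)=0$ implies $S\bar z=O(\sigma^2)$, a contradiction. ∎

Assume from now on that $S=0$. Write $a=(z,v)$, and solve $F=0$ near the origin as $\eta=h(a)$. Put
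$$
\zeta[a]=(h(a),a),\qquad \gamma(a)=\Gamma(\zeta[a])=O(|a|^2).
$$
The trims near $0$ are the points $\zeta[a]$ with $\gamma(a)=0$.

**Proposition 3.2.** *The weak trim turnpike property implies that $\gamma$ vanishes near $0$. Hence $E$ is locally a manifold of dimension $m+k$.*

*Proof.* Let $Z$ be the zero set of $\gamma$ in a small closed ball, and let $\rho(a)=\operatorname{dist}(a,Z)\le|a|$.

*Step 1. There are no sequences $a_j\to0$ and $0<\sigma_j\le\rho(a_j)$ such that $\gamma=O(\sigma_j^2)$ on the balls $B(a_j,\sigma_j)$.*

Suppose such sequences exist, and write $a_j=(z_j,v_j)$ and $\sigma=\sigma_j$. Take $w=\zeta[a_j]$, $y_0=w_y$ and $T=\tau/\sigma$. Apply the control $v\equiv v_j$ and set $\chi=\eta-h(z,v_j)$. As long as $|z-z_j|<\sigma$ and $|\chi|<\sigma$,
$$
\dot z=O(\sigma^2)+o(1)\chi,\qquad \dot\chi=(A_1+o(1))\chi+O(\sigma^2),\qquad\chi(0)=0.
$$
A quadratic Lyapunov function for $A_1$ gives $\chi=O(\sigma^2)$, and then $\dot z=O(\sigma^2)$. For small $\tau$ and large $j$, this trajectory therefore stays within $C\tau\sigma$ of $w$ on $[0,T]$.

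By optimality and (2), the mean of $|\zeta_T-w|$ over the middle third is at most $C\tau\sigma$. By (7),
$$
|\bar\zeta-w|\le C\tau\sigma+o(\sigma)<\sigma.
$$
So $\bar\zeta=\zeta[\bar a]$ with $\bar a\in Z$ and $|\bar a-a_j|<\sigma$. This contradicts $\sigma\le\rho(a_j)$.

*Step 2. We have $\rho(a)=o(|a|)$.* Otherwise $\rho(a_j)\ge\theta|a_j|>0$ for some $\theta>0$ and $a_j\to0$. Since $\gamma=O(|a|^2)$, the choice $\sigma_j=\theta|a_j|$ contradicts Step 1.

*Step 3.* Suppose that $b_j\to0$ with $\rho(b_j)>0$. We select better points by a penalization of Ekeland type. Fix a closed ball about $0$ on which $\rho(a)\le|a|/8$, and let $a_j$ maximize $\rho(a)-|a-b_j|/4$ on it. Put $\sigma_j=\rho(a_j)$.

The maximum is positive. Hence $\sigma_j>0$ and $|a_j-b_j|<|a_j|/2$, so $a_j\to0$. Maximality also gives, on the same ball,
$$
\rho(a)\le\sigma_j+|a-a_j|/4 .
$$
Let $e_j\in Z$ be nearest to $a_j$. For every unit vector $\nu$, the last inequality provides $e'\in Z$ within $4\sigma_j$ of $e_j+8\sigma_j\nu$. Since $\gamma(e')=\gamma(e_j)=0$, Taylor's formula gives
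$$
8\sigma_j|d\gamma(e_j)\nu|\le4\sigma_j\|d\gamma(e_j)\|+C\sigma_j^2 .
$$
Maximizing over $\nu$, we get $\|d\gamma(e_j)\|\le C\sigma_j$. Hence $\gamma=O(\sigma_j^2)$ on $B(a_j,\sigma_j)$, contrary to Step 1. ∎

Both proofs use each pair $(y_0,w)$ with a single horizon. They therefore remain valid if $\bar\zeta$ in (3) depends on $T$.

### 3.2. Exponentially convergent extremals

In this subsection we assume that
$$
S=0\quad\text{and}\quad\gamma=0\text{ near }0. \tag{8}
$$
The candidate conservation law is the limit point of the flow with $v=0$. Its level sets form the usual stable foliation [4].

**Lemma 3.3.** *After a smooth change of the state coordinates that is tangent to the identity at $0$,*
$$
F(0,z,0)=0,\qquad\Gamma(\eta,z,0)=0,\qquad d\Gamma(0,z,0)=0. \tag{9}
$$
*The change of coordinates is analytic if $f$ is analytic.*

*Proof.* Replace $\eta$ by $\eta-h(z,0)$. For $v=0$, both $F$ and $\Gamma$ then vanish on $\{\eta=0\}$. Write the trajectory from $(\eta_0,z_0)$ as $(\eta(t),z_\infty+\tilde z(t))$, and consider the equations
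$$
\eta(t)=e^{tA_1}\eta_0+\int_0^te^{(t-s)A_1}(F-A_1\eta)\,ds,\qquad \tilde z(t)=-\int_t^\infty\Gamma\,ds,\qquad z_\infty+\tilde z(0)=z_0 .
$$
The implicit function theorem applies, with the norm $\|\cdot\|_\mu$ on $(\eta,\tilde z)$ and $\mu$ small. It shows that $z_\infty$ is a smooth function of $(\eta_0,z_0)$, and an analytic one if $f$ is analytic. Moreover, $z_\infty=z_0+O(|y_0|^2)$.

Taking $z_\infty$ as the new coordinate $z$ gives the first two identities. The set $E$ is still a graph $\eta=h(z,v)$, now with $h(z,0)=0$. Differentiating $\Gamma(h(z,v),z,v)=0$ at $v=0$ gives $\Gamma_v(0,z,0)=0$, which proves the third identity. ∎

We use these coordinates from now on, and write $w^c=(0,c,0)\in E$ for small $c\in\mathbb R^k$.

The next proposition is the main estimate. The difficulty is that $p_z$ has no decay of its own, so a priori it could grow with $T$.

**Proposition 3.4.** *For each $r$ there are $\delta_0,\lambda,C>0$ with the following property. Let $w=w^c$ and $|y_0|+|c|\le\delta\le\delta_0$. Suppose that, along a sequence $T\to\infty$, there are optimal solutions with*
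$$
\int_0^T|\zeta_T-w|^2dt\le\delta^2,\qquad T\min_{0\le t\le T}|y_T(t)-w_y|\longrightarrow0. \tag{10}
$$
*Then the extremal system with target $w$ has a solution on $[0,\infty)$ such that*
$$
y(0)=y_0,\qquad|y(t)-w_y|+|p(t)|\le C\delta e^{-\lambda t}. \tag{11}
$$

*Proof.* Write $\tilde\zeta=\zeta_T-w$ and $\tilde y=y_T-w_y$, and put
$$
\Theta(t)=\int_t^T|\tilde\zeta|^2ds .
$$
Since $f(w)=0$, we have $\big|\frac d{dt}|\tilde y|^2\big|\le C|\tilde\zeta|^2$. Hence $|\tilde y|\le C\delta$. The state constraint is thus inactive, and the trajectory stays in the chart of Lemma 3.3, where $\tilde y=(\eta,\tilde z)$. The same inequality, used on $[t,t+1]$, gives
$$
|\tilde y(t)|^2\le C\,\Theta(t),\qquad t\le T-1. \tag{12}
$$

*Step 1: the neutral variable.* Let $m_T=\min|\tilde y|$, attained at $t_*$. The continuation with $v=0$ after $t_*$ stays within $Cm_T$ of $w$. By optimality, $\Theta(t_*)\le CTm_T^2$.

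By (9), $|\dot z|\le C|\tilde\zeta|^2$. Therefore $\kappa:=|\tilde z(T)|\le m_T+CTm_T^2$, and
$$
|\tilde z(t)|\le\kappa+C\,\Theta(t)\quad\text{on }[0,T],\qquad T\kappa\to0. \tag{13}
$$

*Step 2: the adjoint.* The final state is free, so the maximum principle holds in normal form with $p(T)=0$. Comparing $u(t)$ with $w_u$ in the maximum condition gives $|\tilde\zeta|^2\le C|\tilde y|^2+C|p||\tilde\zeta|$. Thus
$$
|\tilde\zeta|\le C(|\tilde y|+|p|).
$$
Let $\beta>0$ be a small constant, to be fixed before $\delta_0\le\beta$. Let $[t_0,T]$ be the largest terminal interval on which $|p|\le\beta$. On this interval the control is small and interior, so $H_v=0$ and $(y,p)$ solves the extremal system.

By (9), $f_y(w)=\operatorname{diag}(A_c,0)$, where $A_c$ is close to $A_1$. On $[t_0,T]$ we therefore have
$$
\dot p_\eta=-A_c^\top p_\eta+O(|\tilde\zeta|),\qquad\dot p_z=O(|\tilde\zeta|).
$$
We integrate backward from $T$. For $p_\eta$ we apply the Cauchy–Schwarz inequality to the exponentially decaying kernel. This gives
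$$
|p_\eta(t)|\le C\sqrt{\Theta(t)},\qquad|p(t)|\le C\int_t^T|\tilde\zeta|\,ds. \tag{14}
$$

*Step 3: decay of the tail.* On $[t_0,T]$, the adjoint equation and $H_v=0$ give
$$
\frac d{dt}\langle p,\tilde y\rangle=\big\langle p,\,f(\zeta)-df(\zeta)\tilde\zeta\big\rangle+d_\zeta f^0(\zeta,w)\tilde\zeta\ \ge\ c_1|\tilde\zeta|^2 .
$$
Indeed, the first term is $O(\beta|\tilde\zeta|^2)$, and the second equals the Hessian form of $f^0$ at $w$ up to $O(|\tilde\zeta|^3)$. The constant $c_1>0$ is independent of $\beta$ when $\beta$ is small.

Integrating over $[t,T]$ and using (13) and (14), we obtain
$$
c_1\Theta(t)\le-\langle p(t),\tilde y(t)\rangle\le C\sqrt{\Theta(t)}\,|\eta(t)|+\beta\big(\kappa+C\Theta(t)\big).
$$
We fix $\beta$ so small that this implies $\Theta\le C|\eta|^2+\kappa$. Since $|\eta|^2\le-\dot\Theta$, there is $\lambda>0$ with $\dot\Theta\le-2\lambda(\Theta-\kappa)$. Hence
$$
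\Theta(t)\le C\delta^2e^{-2\lambda(t-t_0)}+\kappa,\qquad t_0\le t\le T. \tag{15}
$$

*Step 4: the adjoint stays small.* To bound $\int_t^T|\tilde\zeta|$, apply the Cauchy–Schwarz inequality on successive unit intervals as long as the first term of (15) exceeds $\kappa$. Then apply it once on the remaining interval. By (14),
$$
|p(t)|\le C\delta e^{-\lambda(t-t_0)}+C\sqrt{T\kappa},\qquad t_0\le t\le T. \tag{16}
$$
For small $\delta_0$ and large $T$, the right-hand side is less than $\beta/2$. Therefore $t_0=0$.

Along a subsequence, $p(0)$ converges, and the extremals converge locally uniformly on $[0,\infty)$. The limit satisfies (11) by (12), (15) and (16). ∎

**Lemma 3.5.** *If $\delta$ is small enough, then for a given $y_0$ there is at most one $c$ with $|c|\le\delta$ for which the extremal system with target $w^c$ has a solution satisfying (11).*

*Proof.* We may decrease $\lambda$ so that Lemma 2.4 applies with $\mu=\lambda$. In the variable $X=(y-w^c_y,p)$, the extremal system reads $\dot X=\Phi(X,c)$. Here $\Phi$ is smooth, $\Phi(0,c)=0$ and $\Phi_X(0,0)=\mathcal M$.

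Let $X,X'$ be solutions for $c,c'$, and let $D=X-X'$. Then $\dot D=\mathcal MD+R$, where
$$
|R|\le C\delta|D|+C|X'|\,|c-c'|.
$$
At $t=0$, the $\eta$-component of $D$ vanishes and its $z$-component is $c'-c$. Hence $|c-c'|\le\|D\|_\lambda$, and $\|R\|_\lambda\le C\delta\|D\|_\lambda$.

Now use (6) with $S=0$. Integrate the $z$-equation from $+\infty$, apply Lemma 2.4(1) to $(\eta,p_\eta)$, and integrate the $p_z$-equation from $+\infty$. This gives
$$
\|D\|_\lambda\le C\|R\|_\lambda\le C\delta\|D\|_\lambda .
$$
For small $\delta$ we conclude that $D=0$ and $c=c'$. ∎

### 3.3. Characterization of the exponential trim turnpike

**Theorem 3.6.** *Let $f$ be smooth with $f(0)=0$, and let $f^0$ be a tracking cost. The following statements about (ROCP) are equivalent.*

* *(a) The pair $(A,B)$ is marginally stabilizable, and the weak trim turnpike property holds.*
* *(b) The local exponential trim turnpike property holds.*
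* *(c) The system is stabilizable modulo conservation laws.*

*In that case, (b) holds for every tracking cost and every sufficiently small $r$. For such $r$, small data and large $T$, the optimal solution is unique, and $\bar\zeta$ is the unique solution of*
$$
\min\{f^0(\zeta,w)\ :\ \zeta\in N_r,\ f(\zeta)=0,\ J(y)=J(y_0)\}. \tag{17}
$$

*Proof.* **(b) ⇒ (a).** Estimate (4) implies (3). For $w=0$, it also gives $|\zeta_T|\le C|y_0|$, uniformly in $T$. For fixed $t$ and $T\ge t$, we have
$$
\pi y_T(t)=e^{t\hat A}\pi y_0+O_t(|y_0|^2).
$$
Letting $y_0\to0$ along rays gives $\|e^{t\hat A}\|\le C$, with $C$ independent of $t$.

**(a) ⇒ (c).** Lemma 3.1 and Proposition 3.2 give (8). We claim that $\Gamma$ vanishes near $0$ in the coordinates of Lemma 3.3. Then $J=z$ satisfies Definition 2.3, because $A_1$ is Hurwitz.

Suppose instead that $\Gamma(y_0,v_0)\ne0$ at arbitrarily small points $(y_0,v_0)$. Starting from $y_0$, consider two controls. The first is $v\equiv0$. The second equals $v_0$ for a short time and $0$ afterwards. By (9), the two trajectories converge exponentially to trims $w^c$ and $w^{c'}$, and $c\ne c'$.

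Fix $\delta$ small enough for Proposition 3.4 and Lemma 3.5, and let $w$ be either of these two trims. If $(y_0,v_0)$ is small enough, comparison with the corresponding trajectory shows that every optimal solution with target $w$ satisfies the first condition in (10), for every $T$.

Averaging over the middle third gives
$$
|\bar\zeta-w|\le 3\Delta(T)/T+\delta\sqrt{3/T}.
$$
Since $\bar\zeta$ is independent of $T$, it equals $w$. Consequently
$$
T\min_t|y_T(t)-w_y|\le3\Delta(T)\to0.
$$
Proposition 3.4 now applies to both $c$ and $c'$, which contradicts Lemma 3.5.

**(c) ⇒ (b).** This is the classical argument [17, 8] with parameters. Take coordinates $(\eta,z)$ with $z=J-J(0)$, and a feedback that makes $A_1$ Hurwitz. For small $r$, every admissible trajectory has $z\equiv z_0$. We obtain a problem in $(\eta,v)$ with parameters $(z_0,w)$ and Hamiltonian $H=\langle p_\eta,F\rangle-f^0$.

Since $\mathcal M_1$ is invertible, its extremal system has an equilibrium $(\bar\eta,\bar p)=O(|z_0|+|w|)$. This equilibrium defines a trim $\bar\zeta$. The deviation $X$ from it must solve
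$$
\dot X=\mathcal M_1X+R(X),\qquad X_\eta(0)=\eta_0-\bar\eta,\qquad X_p(T)=-\bar p,
$$
where $R(0)=0$ and $\|dR(X)\|\le C(|X|+|z_0|+|w|)$. By Lemma 2.4(2) and the contraction principle, there is a solution with $\|X\|_{\mu,T}\le C(|y_0|+|w|)$. For small data, it defines an admissible trajectory $\zeta_T$ satisfying (4).

It remains to prove optimality. Let $\zeta'$ be any admissible trajectory. Integration by parts, using the adjoint equation, $H_v=0$ and the boundary conditions, gives
$$
\int_0^T\!\big(f^0(\zeta',w)-f^0(\zeta_T,w)\big)dt=\int_0^T\!\big(H(\zeta_T)+dH(\zeta_T)(\zeta'-\zeta_T)-H(\zeta')\big)dt. \tag{18}
$$
Here $H$ is evaluated at $p_\eta(t)$ and differentiated in $(\eta,v)$. For small $r$ and small data, $-H$ is uniformly strongly convex on a ball containing all admissible $(\eta,v)$. So (18) is positive unless $\zeta'=\zeta_T$.

Finally, $-H=f^0$ on $E$. The same convexity, with $p_\eta=\bar p$, therefore shows that $\bar\zeta$ is the unique solution of (17). ∎

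When the trims form a manifold of full dimension, the failure of the turnpike is visible in a single problem.

**Corollary 3.7.** *Assume marginal stabilizability and (8), and suppose that (c) fails. For each $r$ there are arbitrarily small $y_0$ and $w\in E$, and a constant $c_*>0$, such that for all large $T$ every optimal solution satisfies*
$$
\int_0^T|\zeta_T-w|^2dt\le1,\qquad |y_T(t)-w_y|\ge c_*/T\quad\text{for all }t\in[0,T].
$$

*Proof.* Take $y_0$, $w^c$ and $w^{c'}$ as in the proof of (a) ⇒ (c). By Proposition 3.4 and Lemma 3.5, one of the two targets admits no sequence of optimal solutions satisfying the second condition in (10). ∎

**Remark 3.8.** (i) The target must be allowed to vary. For $\dot y=yu^2$ with the single cost $y^2+u^2$, the optimal control is $u=0$, because $|y|$ cannot decrease. Every optimal solution is then a trim, but (c) fails.

(ii) The implication (c) ⇒ (b) extends to some semidefinite costs. Suppose that on the level set $\{J=J(0)\}$, the function $f^0(\cdot,0)$ has a critical point at $0$ with Hessian form $Q_1=|C_1\eta|^2+|u|^2$. Suppose also that the linearization on this level set is detectable from $C_1\eta$.

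In the proof of Lemma 2.4, the vanishing of $Q_1$ still implies $\eta=0$ in all three cases. In (18), the integrand is at least $\frac12Q_1(\zeta'-\zeta_T)-o(1)|\zeta'-\zeta_T|^2$ as $r$ and the data tend to zero. A stabilizing output injection in the equation for $\eta'-\eta$, which starts from zero, gives $\int|\zeta'-\zeta_T|^2\le C\int Q_1(\zeta'-\zeta_T)$. Hence (4) and the uniqueness of the optimal solution persist.

### 3.4. Trims that depend on the horizon

One might hope to recover an exponential estimate by choosing the trim separately for each $T$. Horizon-dependent reference motions are used in [13, 16]. For analytic systems this does not enlarge the class.

**Theorem 3.9.** *Let $f$ be real analytic and let $f^0$ be a tracking cost. Suppose that the exponential property of Definition 2.2 holds with trims $\bar\zeta_T$ that may depend on $T$. Then statements (a)–(c) of Theorem 3.6 hold.*

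*Proof.* Marginal stabilizability follows as in (b) ⇒ (a), and Section 3.1 gives (8). We use the analytic coordinates of Lemma 3.3, and suppose that $\Gamma\not\equiv0$. Then
$$
\Gamma=\Gamma_d+O(|\zeta|^{d+1}),
$$
where $\Gamma_d\ne0$ is a homogeneous polynomial of degree $d\ge2$ that vanishes for $v=0$. For data of size $\sigma$, we shall see that an optimal solution changes $z$ by at most $C\sigma^d$, while a larger control does better.

*Step 1: the data.* Choose $(Y_0,V)$ with $\Gamma_d(Y_0,V)\ne0$. Let $Y^R$ be the solution of the linearization of (5) from $Y_0$ with the constant control $v=RV$. Put
$$
P(R)=\int_0^s\Gamma_d(Y^R(t),RV)\,dt .
$$
This is a polynomial in $R$ with $P(0)=0$. Fix $s>0$ so small that $P(1)\ne0$. Then there is $q\in\mathbb R^k$ with $\langle q,P(R)\rangle\to-\infty$ as $R\to+\infty$.

For a target $w=\zeta[b]$, write $\varphi(a)=f^0(\zeta[a],w)$. By (2), there is a positive definite matrix $Q$ such that, for $a,b=O(\sigma)$,
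$$
\varphi(a)=\tfrac12\langle Q(a-b),a-b\rangle+O(\sigma^3),\qquad\nabla\varphi(a)=Q(a-b)+O(\sigma^2). \tag{19}
$$
Take $y_0=\sigma Y_0=(\eta_0,z_0)$, $a_0=(z_0,0)$ and $b=a_0-\sigma Q^{-1}(q,0)$. These data do not depend on $R$.

*Step 2: the limiting trim.* Let $\zeta[\bar a]$, with $\bar a=(\bar z,\bar v)=O(\sigma)$, be a limit point of $\bar\zeta_T$ as $T\to\infty$. Along the corresponding sequence, the optimal cost divided by $T$ tends to $\varphi(\bar a)$. Therefore
$$
\varphi(\bar a)\le\varphi(a)\quad\text{whenever an admissible trajectory from }y_0\text{ converges to }\zeta[a]. \tag{20}
$$
Since $\Gamma(\bar\zeta_T)=0$, we have $|\Gamma(\zeta_T)|\le C\sigma^{d-1}|\zeta_T-\bar\zeta_T|$. Integrating over $[0,T/2]$ and using (4) gives
$$
|\bar z-z_0|\le C_2\sigma^d .
$$
The control $v=0$ shows that (20) applies to $a_0$. By (19), this yields $|\bar a-a_0|^2=O(\sigma^3)$. Hence
$$
\bar v=o(\sigma),\qquad\nabla_z\varphi(\bar a)=\sigma q+o(\sigma).
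$$

*Step 3: a better trajectory.* Fix $R$ and let $\sigma\to0$. First apply $v=\sigma RV$ on $[0,s]$. This changes $z$ by $\sigma^dP(R)+o(\sigma^d)$. Next apply $v=0$ until $|\eta|\le\sigma$, which leaves $z$ unchanged. Finally apply $v=\bar v$ forever.

In the last phase, $\chi=\eta-h(z,\bar v)$ satisfies $\dot\chi=(A_1+o(1))\chi$, and $|\dot z|\le C\sigma^{d-1}|\chi|$. So $z$ changes by at most $C_3\sigma^d$, and the trajectory converges to a trim $\zeta[z',\bar v]$. Neither $C_2$ nor $C_3$ depends on $R$. We obtain
$$
\varphi(z',\bar v)-\varphi(\bar z,\bar v)\le\sigma^{d+1}\big(\langle q,P(R)\rangle+(C_2+C_3)|q|+o(1)\big).
$$
This is negative for large $R$ and small $\sigma$, which contradicts (20). Thus $\Gamma\equiv0$, and (c) holds. ∎

### 3.5. Symmetry, zero eigenvalues and the full system

Conservation laws generate symmetries of the Pontryagin Hamiltonian, by the Noether correspondence; see [19] for this correspondence in optimal control. Theorem 3.6 therefore identifies the zero eigenvalues that survive the reduction by $G$.

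**Corollary 3.10.** *Assume (a)–(c), and let $r$ be small.*

1. *The canonical transformations $(y,p)\mapsto(y,p+dJ(y)^\top s)$, $s\in\mathbb R^k$, preserve $H$. The only imaginary eigenvalue of $\mathcal M$ is $0$, with multiplicity $2k$. The system reduced by this $\mathbb R^k$-action is hyperbolic.*
2. *The optimal extremal follows a trim of this action. In coordinates with $z=J-J(0)$, there is a constant vector $\omega=\omega(y_0,w)$ such that*
$$
|p_\eta(t)-\bar p|+|p_z(t)-p_z(T/2)-(t-T/2)\omega|\le C\big(e^{-\mu t}+e^{-\mu(T-t)}\big).
$$
3. *If $G$ has a bi-invariant Riemannian metric, the distance from $g(t)$ to the trim $\bar g(t)=g(T/2)\exp((t-T/2)\xi(\bar\zeta))$ satisfies the same bound.*

*Proof.* The action translates $p_z$, on which $H$ does not depend. Reduction fixes $z$ and discards $p_z$, which leaves the extremal system in $(\eta,p_\eta)$. Together with (6), this proves 1.

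For 2, integrate $\dot p_z=-H_z$ from $T/2$, and let $\omega$ be the value of $-H_z$ at the equilibrium. For 3, we match the trim at the midpoint, as in [5]. The curve $g\bar g^{-1}$ has speed $|\xi(\zeta_T)-\xi(\bar\zeta)|$, and we integrate (4) from $T/2$. ∎

**Corollary 3.11.** *Let $f$ be affine in $u$, and suppose that the vector fields $f(\cdot,u)$ satisfy the Lie algebra rank condition at points arbitrarily close to $0$. Then the local exponential trim turnpike property holds if and only if $(A,B)$ is stabilizable. In particular, it implies hyperbolicity.*

*Proof.* The differential of a conservation law annihilates the Lie algebra. It therefore vanishes at points accumulating at $0$, and hence at $0$. So $l=0$ in Definition 2.3. ∎

## 4. Examples

In the first three examples, "the turnpike property" means (b), for any tracking cost on the reduced variables. These systems are analytic and marginally stabilizable. Whenever (b) fails for them, the weak property and the horizon-dependent exponential property fail as well.

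### 4.1. Kepler problem

Consider a unit mass in the plane, with radius $s$, radial velocity $v_s$, angular momentum $L>0$ and gravitational parameter $1$. The group is $SO(2)$. A single thruster exerts the force $u\,(e_s-\alpha\,(sv_s/L)\,e_\theta)$, where $\alpha\in\mathbb R$ is a parameter. The thrust is radial for $\alpha=0$ and perpendicular to the velocity for $\alpha=1$. The reduced system is
$$
\dot s=v_s,\qquad\dot v_s=\psi+u,\qquad\dot L=-\alpha\,b\,v_su,\qquad\text{where }\ \psi=\frac{L^2}{s^3}-\frac1{s^2},\quad b=\frac{s^2}L .
$$
The trims form the surface $\{v_s=0,\ u=-\psi\}$ for every $\alpha$. The linearization at an uncontrolled circular orbit is also independent of $\alpha$. Its $(s,v_s)$-part is controllable and $\delta\dot L=0$, so $k=1$.

**Proposition 4.1.** *Near an uncontrolled circular orbit, the turnpike property holds if and only if $\alpha\in\{0,1\}$.*

*Proof.* For $\alpha=0$, take $J=L$. For $\alpha=1$, take the energy $J=\frac12v_s^2+\frac{L^2}{2s^2}-\frac1s$, whose differential at the circular orbit is a nonzero multiple of $dL$.

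Conversely, let $J$ be as in (c). Its differential at the circular orbit annihilates the controllable subspace, so its level sets are graphs $L=\Lambda(s,v_s)$. Their invariance under all controls gives
$$
\Lambda_{v_s}=-\alpha bv_s,\qquad\Lambda_s=\alpha\psi b .
$$
Equality of the mixed derivatives requires
$$
0=\alpha v_s(b_s-\alpha b^2\psi_L)=2\alpha(1-\alpha)\,sv_s/L .
$$
Hence $\alpha\in\{0,1\}$. ∎

The trims and the linearization together thus do not decide the turnpike property. For every other value of $\alpha$, Corollary 3.7 applies.

### 4.2. Rigid body problem

Take $G=SO(3)$ and a rigid body with two torques:
$$
I\dot\Omega=I\Omega\times\Omega+(0,u_2,u_3),\qquad I=\operatorname{diag}(I_1,I_2,I_3).
$$
Consider a steady spin about the first axis. Since $I_1\dot\Omega_1=(I_2-I_3)\Omega_2\Omega_3$, we have $k=1$.

The variables $\Omega_2$ and $\Omega_3$ are directly actuated, so a conservation law depends on $\Omega_1$ alone. It can have a nonzero derivative exactly when $I_2=I_3$. Hence *the turnpike property holds if and only if the inertia tensor is symmetric about the unactuated axis.*

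### 4.3. Rigid body with rotors

In terms of the total body momentum $\Pi$, the fully reduced system of [5, Section 4.3] reads
$$
\dot\Pi=\Pi\times\Omega,\qquad I\dot\Omega=\Pi\times\Omega-u .
$$
Its trims satisfy $\bar\Pi\times\bar\Omega=0$ and $\bar u=0$.

**Proposition 4.2.** *The turnpike property holds near a trim if and only if $\bar\Pi\ne0$.*

*Proof.* The function $J=|\Pi|^2$ is conserved. If $\bar\Pi\ne0$, the tangent space of its level set is $\{\delta\Pi\perp\bar\Pi\}$. The variable $\delta\Omega$ is fully actuated, and $\delta\Omega\mapsto\bar\Pi\times\delta\Omega$ maps onto $\bar\Pi^\perp$. So the restricted linearization is controllable, and (c) holds.

If $\bar\Pi=0$, then $\delta\dot\Pi=\delta\Pi\times\bar\Omega$, so $k=3$. A conservation law is independent of $\Omega$ and invariant under all rotations of $\Pi$. Its differential at $\Pi=0$ therefore vanishes, and (c) fails. ∎

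The cost used in [5] penalizes only $\Omega$ and $u$, and the trim there has $\bar\Pi\ne0$ and $\bar\Omega\ne0$. Along the level set, $\delta\Omega\equiv0$ and $u\equiv0$ imply $\delta\Pi\times\bar\Omega=0$. Since $\delta\Pi\perp\bar\Pi$ and $\bar\Pi$ is parallel to $\bar\Omega$, this gives $\delta\Pi=0$. The linearization is thus observable, and Remark 3.8(ii) gives the exponential turnpike for nearby data. The zero eigenvalues found in [5] belong to the conserved quantity $|\Pi|^2$ and its adjoint variable.

### 4.4. Nonholonomic integrator

The last example shows that the condition $\Delta(T)\to0$ cannot be relaxed to boundedness. Let $G$ be trivial, and take
$$
\dot y_1=u_1,\qquad\dot y_2=u_2,\qquad\dot y_3=y_1u_2-y_2u_1,\qquad f^0=\tfrac12|\zeta-w|^2 .
$$
Here $A=0$ and $k=1$, and (c) fails by Corollary 3.11. Optimal solutions exist because the dynamics are affine in $u$, the cost is convex and $N_r$ is compact. We show that $\Delta(T)$ is bounded for $\bar\zeta=(w_y,0)$.

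Up to a constant, $f^0=\frac12|\zeta-\bar\zeta|^2-\langle w_u,u\rangle$. The integral of the last term depends only on the endpoints. Using a segment and a circle in the $(y_1,y_2)$-plane, any point $y$ near $w_y$ can be joined to $w_y$ in unit time, in either direction, with $\int|\zeta-\bar\zeta|^2\le C|y-w_y|$.

Put $\Theta(s)=\int_s^{T-s}|\zeta_T-\bar\zeta|^2dt$. Comparison with a trajectory that goes to $w_y$ and stays there gives $\Theta(0)\le C$. For $s\le T/2-1$, optimality on $[s,T-s]$ gives
$$
\Theta(s)\le C\big(|y(s)-w_y|+|y(T-s)-w_y|\big)\le C\sqrt{-\Theta'(s)} .
$$
If one of the two endpoints is not near $w_y$, the first inequality follows instead from $\Theta(s)\le C$. Hence $\Theta(T/3)\le C/T$, and the Cauchy–Schwarz inequality gives $\Delta(T)\le C$.

## 5. Conclusion

For local tracking problems with free final state, the uniform exponential trim turnpike property is equivalent to stabilizability modulo conservation laws. In particular, it does not depend on the choice of the positive definite tracking cost. Whenever it holds, the extremal system becomes hyperbolic after one further reduction, by a group acting on the adjoint variable. Under marginal stabilizability, a uniform mean error $o(1/T)$ on the middle third of the horizon already implies the exponential estimate, and this threshold is sharp.

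The necessity proof uses a cost that penalizes all reduced variables and a free final state. We have not treated necessity for costs that ignore some neutral directions, or for problems with terminal constraints. It also remains open whether Theorem 3.9 holds without analyticity.

## References

[1] R. Dorfman, P. Samuelson, R. Solow, *Linear Programming and Economic Analysis*, McGraw-Hill, 1958.

[2] T. Faulwasser, K. Flaßkamp, S. Ober-Blöbaum, M. Schaller, K. Worthmann, Manifold turnpikes, trims, and symmetries, *Math. Control Signals Systems* 34 (2022).

[3] T. Faulwasser, M. Korda, C. N. Jones, D. Bonvin, On turnpike and dissipativity properties of continuous-time optimal control problems, *Automatica* 81 (2017).

[4] N. Fenichel, Geometric singular perturbation theory for ordinary differential equations, *J. Differential Equations* 31 (1979).

[5] K. Flaßkamp, S. Maslovskaya, S. Ober-Blöbaum, B. Wembe, Trim turnpikes for optimal control problems with symmetries, arXiv:2406.14286.

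[6] M. Fliess, C. Lobry, E. Trélat, A flatness proof of the exponential turnpike phenomenon for linear-quadratic optimal control problems, arXiv:2604.05511.

[7] E. Frazzoli, M. A. Dahleh, E. Feron, Maneuver-based motion planning for nonlinear systems with symmetries, *IEEE Trans. Robotics* 21 (2005).

[8] L. Grüne, M. Schaller, A. Schiela, Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs, *ESAIM Control Optim. Calc. Var.* 27 (2021).

[9] L. Grüne, M. A. Müller, On the relation between strict dissipativity and turnpike properties, *Systems Control Lett.* 90 (2016).

[10] R. Guglielmi, Z. Li, Necessary conditions for turnpike property for generalized linear-quadratic problems, arXiv:2403.08958.

[11] T. Ohsawa, Symmetry reduction of optimal control systems and principal connections, *SIAM J. Control Optim.* 51 (2013).

[12] M. Pal, C.-Y. Chiu, V. Gupta, Asymmetric exponential turnpike behavior in nonlinear optimal control through localized boundary sensitivity, arXiv:2612.36531.

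[13] D. Pighin, N. Sakamoto, The turnpike with lack of observability, arXiv:2007.14081.

[14] N. Sakamoto, E. Zuazua, The turnpike property in nonlinear optimal control: a geometric approach, *Automatica* 134 (2021).

[15] J. Sun, L. Yuan, Partial exponential turnpike phenomenon in linear-convex optimal control, arXiv:2602.07476.

[16] E. Trélat, Linear turnpike theorem, *Math. Control Signals Systems* 35 (2023).

[17] E. Trélat, E. Zuazua, The turnpike property in finite-dimensional nonlinear optimal control, *J. Differential Equations* 258 (2015).

[18] E. Trélat, E. Zuazua, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.

[19] A. J. van der Schaft, Symmetries in optimal control, *SIAM J. Control Optim.* 25 (1987).
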